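\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}
\newcommand{\qU}{\mathfrak U}
\newcommand{\qX}{\mathfrak X}
\newcommand{\qZ}{\mathfrak Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Block-wise limits of Brownian motions]{A short proof of the block-wise convergence of the orthogonal and symplectic Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
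Fix $n$ and cut the suitably normalized Brownian motion on $O(nm)$ or $Sp(nm)$ into $n^2$ blocks of size $m\times m$. By a theorem of Gilliers and of Ulrich, these blocks converge in $*$-moments, as $m\to\infty$, to a quantum L\'evy process on the unitary dual group $U\langle n\rangle$. We give a short proof that treats the orthogonal, unitary and symplectic groups, and any finite set of times, at once. It uses no differential equation for the moments. An exact formula for the mean-square error of the Euler scheme and the Cauchy--Schwarz inequality reduce the theorem to Wigner's count of trees.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

The blocks of a unitary matrix satisfy the same unitarity relations as its entries, but they do not commute. The algebra defined by these relations alone underlies the unitary dual group $U\langle n\rangle$ of Voiculescu \cite{Voi87}. A random process on a group of $nm\times nm$ unitary matrices is therefore also a quantum process on $U\langle n\rangle$, and one may ask for its limit when $m$ grows.

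For $n=1$, the limit is the free unitary Brownian motion. This is due to Biane \cite{Biane} for the unitary groups and to L\'evy \cite{Levy} for the orthogonal and symplectic groups. For general $n$, Ulrich \cite{Ulrich15} identified the limit for $U(nm)$, and C\'ebron and Ulrich \cite{CU} gave a second proof by means of free matrix units. Gilliers \cite{Gilliers} and Ulrich \cite[Theorems 1 and 2]{Ulrich22} showed that $O(nm)$ and $Sp(nm)$ lead to the same limit. This is the theorem that we prove again here.

The proofs in \cite{Gilliers,Ulrich22} differentiate all expected products of traces of words in the blocks. The resulting terms are sorted, with coloured Brauer diagrams or with tables, according to the division algebra, the position of the adjoints and the way the traces split or merge. The limiting system is matched with a second computation in free stochastic calculus. A further argument then passes from one time to several.

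Our proof has none of these steps. The Brownian motion is approximated by its Euler product, which is a polynomial in the Gaussian noise, and the It\^o isometry gives the $L^2$ error exactly (Lemma \ref{euler}). Polynomials in the noise converge by Wigner's argument (Lemma \ref{wigner}). In general an $L^2$ approximation does not control long products. Here it does, provided that the factors are replaced one at a time from left to right: on the left of the error stands a polynomial that is already fixed, and on its right stands a contraction. We quote only the existence and unitarity of the limit process and basic facts on semicircular families and stochastic integrals. No limit theorem for random matrices is assumed.

The ingredients have a history. Lemma \ref{wigner} is a form of Voiculescu's theorem \cite{Voi91}, and we prove it by the method of Wigner \cite{Wigner}, as presented in \cite[Section 2.1]{AGZ}. The idea of exchanging a time discretization with the limit of large dimension is also known. Deya \cite{Deya} uses it for matrix stochastic integrals. Wei and Yin \cite{WY}, motivated by Guionnet and Shlyakhtenko \cite{GS}, use Euler schemes and operator-norm estimates to prove strong convergence for Hermitian matrix diffusions; theirs is the closest strategy to ours. The free Euler scheme is studied in \cite{SW}, and Euler products on matrix groups are studied in \cite{DHHKNNP}, with error constants that depend on the dimension. Replacing one factor at a time is the device by which one shows that multiplication is strongly continuous on bounded sets of operators. Our contribution is to observe that, combined in this way, these tools prove the whole theorem from a single second-moment identity, with no estimate of the Euler error in any stronger norm.

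\section{Dual groups and quantum probability}

Throughout, $n\geq1$ is fixed. The dual group $U\langle n\rangle$ is built on the unital $*$-algebra with generators $u_{ij}$, $1\le i,j\le n$, and relations
\[
\sum_k u_{ki}^*u_{kj}=\delta_{ij}=\sum_k u_{ik}u_{jk}^* .
\]
A quantum random variable on $U\langle n\rangle$ is a $*$-homomorphism defined on this algebra, or equivalently a unitary $n\times n$ matrix over the target algebra. The dual groups $O\langle n\rangle$ and $Sp\langle n\rangle$ used in \cite{Ulrich22} have the same generators, with real and quaternionic scalars. The coproduct plays no role below.

We call \emph{word} a finite, possibly empty, product of letters $u_{ij}(t)$ and $u_{ij}(t)^*$, where each letter carries its own time $t\ge0$. A quantum process $(j_t)_{t\ge0}$ evaluates a word through the substitution $u_{ij}(t)\mapsto j_t(u_{ij})$. Its \emph{$*$-moments} are the expectations of these evaluations. They include the moments of the increments, because the increment between $s$ and $t$ has entries $\sum_k j_s(u_{ki})^*j_t(u_{kj})$.

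\section{The limiting quantum L\'evy process}

\subsection{The free noise}
Let $(A,\phi)$ be a von Neumann algebra with a faithful normal tracial state. Let $\qX_t\in\mathcal M_n(A)$ be a self-adjoint matrix such that the $n^2$ processes
\[
\qX_{ii},\qquad \sqrt2\,\re\qX_{ij},\qquad \sqrt2\,\im\qX_{ij}\qquad(i<j)
\]
are freely independent free additive Brownian motions. Put $\qZ_t=\mathtt i\qX_t$, where $\mathtt i^2=-1$. Then $\qZ_t^*=-\qZ_t$ and
\begin{equation}\label{cov}
\phi\big(\qZ_{ij}(s)\qZ_{kl}(t)\big)=-\delta_{il}\delta_{jk}\min(s,t).
\end{equation}
The entries of $\qZ$ are linear combinations of members of a semicircular family. Any such entries $y_1,\dots,y_p$, taken at any times, therefore satisfy the free Wick formula \cite[Lecture 8]{NS}
\begin{equation}\label{wick}
\phi(y_1\cdots y_p)=\sum_{\pi\in NC_2(p)}\ \prod_{\{k<l\}\in\pi}\phi(y_ky_l),
\end{equation}
where $NC_2(p)$ is the set of non-crossing pairings of $\{1,\dots,p\}$.

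\subsection{Definition of the process}
Let $A_s$ be the von Neumann algebra generated by the entries of $\qZ$ up to time $s$. The integral $\int M_u\,d\qZ_u$ of a norm-continuous process with $M_u\in\mathcal M_n(A_u)$ is the limit of its left Riemann sums \cite{KS,BS}. The equation
\begin{equation}\label{freesde}
d\qU_t=\qU_t\,d\qZ_t-\frac n2\,\qU_t\,dt,\qquad \qU_0=I_n,
\end{equation}
has a unique adapted norm-continuous solution, and this solution is unitary. See \cite[Section 2]{Ulrich15} or \cite[Lemma 6]{Gilliers}; our normalization is obtained from theirs by taking adjoints and replacing $t$ by $nt$. The limiting quantum L\'evy process is
\[
\mathfrak j_t:u_{ij}\longmapsto\qU_{ij}(t).
\]
We write $W_\infty\in A$ for the evaluation of a word $W$ in this process.

\section{Convergence of the Brownian motion on the orthogonal and symplectic groups}

\subsection{The theorem}
Let $\KK$ be one of $\RR\subset\CC\subset\HH$, let $\beta=\dim_\RR\KK$, and fix $\sigma\ge0$. Let $Z_t$ be the $nm\times nm$ matrix process over $\KK$ defined as follows.
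\begin{itemize}
\item We have $Z_t^*=-Z_t$, and the entries on and above the diagonal are independent processes.
\item The $\beta$ real coordinates of an entry above the diagonal are independent Brownian motions of variance $t/(\beta m)$.
\item The $\beta-1$ imaginary coordinates of a diagonal entry are independent Brownian motions of variance $\sigma t/m$.
\end{itemize}
Distinct entries of a column are independent and centred, so
\begin{equation}\label{casimir}
\EE[Z_tZ_t^*]=c_mt\,I_{nm},\qquad c_m=n+\frac{(\beta-1)\sigma-1}{m}\xrightarrow[m\to\infty]{}n.
\end{equation}
The Brownian motion driven by $Z$ is the solution of $dV_t=V_t\circ dZ_t$, that is, in It\^o form,
\begin{equation}\label{sde}
dV_t=V_t\,dZ_t-\frac{c_m}2\,V_t\,dt,\qquad V_0=I_{nm}.
\end{equation}
It\^o's formula and \eqref{casimir} give $d(V_tV_t^*)=0$. Thus $V_t$ lies in $O(nm)$, $U(nm)$ or $Sp(nm)$, according as $\KK$ is $\RR$, $\CC$ or $\HH$. The bi-invariant Brownian motion corresponds to $\sigma=2/\beta$.

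We write $[F]_{ij}$ for the $(i,j)$ block of size $m\times m$ of a matrix $F$, and we put $\tr=\frac1m\Tr$ for matrices of either size. For a word $W$, let $W_m$ be the random matrix obtained by the substitution $u_{ij}(t)\mapsto[V_t]_{ij}$.

\begin{thm}[Block-wise convergence]\label{main}
Fix $n$, $\KK$ and $\sigma$. For every word $W$,
\[
\lim_{m\to\infty}\EE\,\big|\tr(W_m)-\phi(W_\infty)\big|=0 .
\]
In particular, the Brownian motions on $O(nm)$, $U(nm)$ and $Sp(nm)$ converge block-wise in $*$-moments to the process $\mathfrak j$. Moreover, the expectation of any finite product of such traces converges to the product of their limits.
\end{thm}

For $\KK=\HH$ the trace is quaternion-valued. Its real part is the normalized trace of the associated complex $2m\times2m$ matrix, so the theorem holds with either convention.

\begin{rmq}
Theorems 1 and 2 of \cite{Ulrich22} are the cases $\KK=\RR$ and $\KK=\HH$. In that paper the drifts of the free and orthogonal equations are printed with a plus sign; the minus sign is the one for which the solutions are unitary. Its symplectic noise has $\sigma=1/3$, whereas its symplectic drift is that of $\sigma=1/2$. We allow any $\sigma$ in order to cover both. Combining that noise with that drift multiplies $V_t$ by $e^{-t/(4m)}$, which does not affect the limit.
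\end{rmq}

\subsection{Notations}
For random matrices of size $m$ or $nm$, and for matrices of size $1$ or $n$ over $A$, we use respectively the real inner products
\[
\langle F,G\rangle=\EE\re\tr(FG^*)
\qquad\text{and}\qquad
\langle F,G\rangle=\re\sum_{i,j}\phi(F_{ij}G_{ij}^*).
\]
Both norms are denoted by $\|\cdot\|_2$. They are invariant under adjoints, and they do not increase when we extract a block (an entry, in the free case) or multiply by a contraction. Note that $\|V_t\|_2^2=\|\qU_t\|_2^2=n$.

Blocks of unitary matrices are contractions, and hence so are $W_m$ and $W_\infty$ for every word $W$. For random $m\times m$ matrices $F,G$ and for $f,g\in A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\EE|\tr(FGW_m)|\le\|F\|_2\|G\|_2,\qquad |\phi(fgW_\infty)|\le\|f\|_2\|g\|_2 .
\end{equation}
This is valid over $\HH$ too, since $|\Tr(FH)|\le\sum_{a,b}|F_{ab}||H_{ba}|$.

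A \emph{noise polynomial} $Q$ is a noncommutative polynomial with real coefficients in symbols $z_{ij}(t)$. We write $Q_m$ for its value at the blocks $[Z_t]_{ij}$ and $Q_\infty$ for its value at the entries $\qZ_{ij}(t)$. With the involution $z_{ij}(t)^*=-z_{ji}(t)$, both evaluations respect adjoints.

\subsection{The Euler product}
In this subsection, $(Z,V,c)$ stands either for $(Z,V,c_m)$ or for $(\qZ,\qU,n)$. Let $s\le t$ and $D=Z_t-Z_s$. Let $F$ and $G$ be known at time $s$. This means that they are square-integrable functions of $(Z_u)_{u\le s}$ in the first case, and elements of $\mathcal M_n(A_s)$ in the second. Then
\begin{equation}\label{step}
\langle FD,G\rangle=0,\qquad \langle FD,GD\rangle=c(t-s)\langle F,G\rangle .
\end{equation}
Indeed, in $FDG^*$ and $FDD^*G^*$ we may replace $D$ and $DD^*$ by their entrywise expectations, which are $0$ and $c(t-s)I$ by \eqref{casimir} or \eqref{cov}. In the first case this is justified by independence. In the second it follows from the identity $\phi(axb)=\phi(x)\phi(ab)$, for $a,b\in A_s$ and $x$ free from $A_s$.

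Applying \eqref{step} to Riemann sums, we obtain the It\^o isometry in the following form: for an adapted $L^2$-continuous process $M$,
\begin{equation}\label{ito}
\Big\langle\int_s^tM_u\,dZ_u,\,G\Big\rangle=0,\qquad
\Big\langle\int_s^tM_u\,dZ_u,\,GD\Big\rangle=c\int_s^t\langle M_u,G\rangle\,du .
\end{equation}

\begin{lem}\label{euler}
Let $t\ge0$, let $r\ge1$ be an integer, and put $h=t/r$. Define $P_0=I$ and $P_{k+1}=P_k(I+Z_{(k+1)h}-Z_{kh})$. Then
\[
\big\|V_t-e^{-ct/2}P_r\big\|_2=\varepsilon_r(ct),
\qquad\text{where}\quad
\varepsilon_r(x)=\sqrt{n\big(1-e^{-x}(1+x/r)^r\big)} .
\]
\end{lem}

\begin{proof}
The process $M_u=e^{cu/2}V_u$ satisfies $dM_u=M_u\,dZ_u$. By the first identity in \eqref{ito}, we have $\langle M_u,P_k\rangle=\langle M_{kh},P_k\rangle$ for $u\ge kh$. Hence \eqref{step} and \eqref{ito} give
\[
\langle M_{(k+1)h},P_{k+1}\rangle=(1+ch)\langle M_{kh},P_k\rangle,
\qquad
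\|P_{k+1}\|_2^2=(1+ch)\|P_k\|_2^2 .
\]
Both sequences start at $n$, so $\langle M_t,P_r\rangle=\|P_r\|_2^2=n(1+ch)^r$. Since $\|M_t\|_2^2=ne^{ct}$, we get $\|M_t-P_r\|_2^2=ne^{ct}-n(1+ch)^r$. It remains to multiply by $e^{-ct}$.
\end{proof}

\subsection{The blocks of the Gaussian noise}
Wigner's argument applies to the three division algebras without change, because the only factors that it takes out of a product are real numbers.

\begin{lem}\label{wigner}
For every noise polynomial $Q$, we have $\EE|\tr(Q_m)-\phi(Q_\infty)|^2\to0$ as $m\to\infty$.
\end{lem}

\begin{proof}
By linearity we may assume that $Q_m=Y_1\cdots Y_p$ and $Q_\infty=y_1\cdots y_p$, where $p\ge1$, $Y_k=[Z_{t_k}]_{i_kj_k}$ and $y_k=\qZ_{i_kj_k}(t_k)$. Then
\[
\tr(Q_m)=\frac1m\sum_wY_w,\qquad Y_w=Y_1(a_1,a_2)Y_2(a_2,a_3)\cdots Y_p(a_p,a_1),
\]
where $w=(a_1,\dots,a_p,a_1)$ runs over the closed walks in $\{1,\dots,m\}$. Attach the entry $Y_k(a,b)$ to the unoriented edge $\{a,b\}$, loops being allowed. All entries are centred, and the families attached to distinct edges are independent. H\"older's inequality gives $\EE|Y_w|^2=O(m^{-p})$, uniformly in $w$. Finally, for $a\ne b$, the definition of $Z$ and \eqref{cov} give
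\begin{equation}\label{edge}
\EE[Y_k(a,b)Y_l(b,a)]=-\frac1m\,\delta_{i_kj_l}\delta_{j_ki_l}\min(t_k,t_l)=\frac1m\,\phi(y_ky_l)\in\RR .
\end{equation}

\emph{The mean.} Multiplication in $\KK$ is $\RR$-multilinear, so $\EE Y_w=0$ if some edge is used only once. Any other walk has at most $p/2$ edges, and hence $v\le p/2+1$ vertices. Such walks with $v$ vertices contribute $O(m^{v-1-p/2})$ to $\EE\tr(Q_m)$, so only $v=p/2+1$ matters in the limit. In that case $p$ is even, the graph of $w$ is a tree, and each edge is used once in each direction.

Root this tree at $a_1$. Each step either goes to a new vertex or returns along the most recent edge not yet retraced. Pairing the two steps along each edge therefore gives a bijection between these walks, up to relabelling of the vertices, and $NC_2(p)$. Each $\pi\in NC_2(p)$ comes from $m(m-1)\cdots(m-p/2)$ walks.

In such a walk, the first returning step and the step before it give a factor $Y_k(a,b)Y_{k+1}(b,a)$, with $a\neq b$, which is independent of the other factors. Replace it by its expectation \eqref{edge}, take this real number out of the product, and repeat with the shorter walk. This gives
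\[
\EE Y_w=m^{-p/2}\prod_{\{k<l\}\in\pi}\phi(y_ky_l).
\]
By \eqref{wick}, we conclude that $\EE\tr(Q_m)\to\phi(Q_\infty)$.

\emph{The variance.} We have
\[
\EE\big|\tr(Q_m)-\EE\tr(Q_m)\big|^2=\frac1{m^2}\sum_{w,w'}\Big(\EE\big[Y_w\overline{Y_{w'}}\big]-\EE[Y_w]\,\EE\big[\overline{Y_{w'}}\big]\Big).
\]
A term vanishes if $w$ and $w'$ share no edge, or if some edge is used only once by the two walks together. Otherwise the union of their graphs is connected and has at most $p$ edges, hence at most $p+1$ vertices. There are $O(m^{p+1})$ such terms, each of size $O(m^{-p})$. The variance is therefore $O(1/m)$.
\end{proof}

\subsection{Convergence}
\begin{proof}[Proof of Theorem \ref{main}]
We show by induction on the length of the word $W$ that
\begin{equation}\label{claim}
\EE\big|\tr(Q_mW_m)-\phi(Q_\infty W_\infty)\big|\longrightarrow0
\quad\text{for every noise polynomial }Q.
\end{equation}
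For the empty word, this follows from Lemma \ref{wigner}. The same lemma, applied to $QQ^*$, shows that $\|Q_m\|_2\to\|Q_\infty\|_2$.

Assume \eqref{claim} for $W$, and let $B$ be a letter $u_{ij}(t)$ or $u_{ij}(t)^*$. Fix $Q$ and $r\geq1$. The $(i,j)$ block of the Euler product $P_r$ is given by a noise polynomial, which is the same for every $m$ and for the free process. Let $R$ be this polynomial if $B=u_{ij}(t)$, and its adjoint otherwise. By Lemma \ref{euler},
\[
\|B_m-e^{-c_mt/2}R_m\|_2\le\varepsilon_r(c_mt),\qquad
\|B_\infty-e^{-nt/2}R_\infty\|_2\le\varepsilon_r(nt).
\]
The two inequalities \eqref{cs} now give
\begin{align*}
\EE\big|\tr(Q_mB_mW_m)&-\phi(Q_\infty B_\infty W_\infty)\big|
\le\|Q_m\|_2\,\varepsilon_r(c_mt)+\|Q_\infty\|_2\,\varepsilon_r(nt)\\
&+\EE\big|e^{-c_mt/2}\tr(Q_mR_mW_m)-e^{-nt/2}\phi(Q_\infty R_\infty W_\infty)\big| .
\end{align*}
Let $m\to\infty$. The last term tends to $0$, because $c_m\to n$ and the induction hypothesis applies to the noise polynomial $QR$. The upper limit of the left-hand side is thus at most $2\|Q_\infty\|_2\,\varepsilon_r(nt)$. This bound tends to $0$ as $r\to\infty$, since $(1+x/r)^r\to e^x$. Hence \eqref{claim} holds for $BW$, and the induction is complete.

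Taking $Q=1$ gives the first assertion of the theorem. The assertion on products of traces follows, because $|\tr(W_m)|\le1$, $|\phi(W_\infty)|\le1$, and $|x_1\cdots x_q-x'_1\cdots x'_q|\le\sum_k|x_k-x'_k|$ in the unit ball of $\HH$.
\end{proof}

\section*{Conclusion}

The proof shows why the three series of groups have the same block-wise limit. The division algebra enters only through the second moments \eqref{casimir} and \eqref{edge}. The first has the same limit in the three cases, and the second does not depend on the case at all. Invariance under conjugation is never used, which is why the variance on the diagonal may be any fixed multiple of $t/m$. The argument as given provides no rate of convergence in $m$. For rates, and for explicit recursions between the limiting moments, the differential equations of \cite{Levy,Gilliers,Ulrich22} remain the natural tool.

\begin{thebibliography}{99}

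\bibitem{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{Biane} P.~Biane, Free Brownian motion, free stochastic calculus and random matrices, in \emph{Free Probability Theory}, Fields Inst. Commun. 12, Amer. Math. Soc., 1997, 1--19.

\bibitem{BS} P.~Biane and R.~Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, \emph{Probab. Theory Related Fields} 112 (1998), 373--409.

\bibitem{CU} G.~C\'ebron and M.~Ulrich, Haar states and L\'evy processes on the unitary dual group, \emph{J. Funct. Anal.} 270 (2016); arXiv:1505.08083.

\bibitem{Deya} A.~Deya, Integration with respect to the Hermitian fractional Brownian motion, arXiv:1804.04917.

\bibitem{DHHKNNP} B.~K. Driver, B.~C. Hall, C.-W. Ho, T.~Kemp, Y.~Nemish, E.~A. Nikitopoulos and F.~Parraud, Matrix random walks and the lima bean law, arXiv:2510.10712.

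\bibitem{Gilliers} N.~Gilliers, Matricial approximations of higher dimensional master fields, arXiv:2005.12038.

\bibitem{GS} A.~Guionnet and D.~Shlyakhtenko, Free diffusions and matrix models with strictly convex interaction, \emph{Geom. Funct. Anal.} 18 (2009), 1875--1916.

\bibitem{KS} B.~K\"ummerer and R.~Speicher, Stochastic integration on the Cuntz algebra $O_\infty$, \emph{J. Funct. Anal.} 103 (1992), 372--408.

\bibitem{Levy} T.~L\'evy, \emph{The Master Field on the Plane}, Ast\'erisque 388, 2017.

\bibitem{NS} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{SW} G.~Schl\"uchtermann and M.~Wibmer, Numerical solution of free stochastic differential equations, arXiv:2210.00348.

\bibitem{Ulrich15} M.~Ulrich, Construction of a free L\'evy process as high-dimensional limit of a Brownian motion on the unitary group, \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 18 (2015); arXiv:1407.0212.

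\bibitem{Ulrich22} M.~Ulrich, On some high-dimensional limits of matricial stochastic processes seen from a quantum probability perspective, arXiv:2202.12344.

\bibitem{Voi87} D.~Voiculescu, Dual algebraic structures on operator algebras related to free products, \emph{J. Operator Theory} 17 (1987), 85--98.

\bibitem{Voi91} D.~Voiculescu, Limit laws for random matrices and free products, \emph{Invent. Math.} 104 (1991), 201--220.

\bibitem{WY} J.~Wei and Z.~Yin, Matrix approximation of free stochastic differential equations, arXiv:2612.18397.

\bibitem{Wigner} E.~P. Wigner, Characteristic vectors of bordered matrices with infinite dimensions, \emph{Ann. of Math.} 62 (1955), 548--564.

\end{thebibliography}

\end{document}
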